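\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\BM}{\mathbf{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\CSG}{C_{\mathrm{SG}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eprior}{\varepsilon_{\mathrm{prior}}}
\newcommand{\epost}{\varepsilon_{\mathrm{post}}}
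\newcommand{\sprior}{\hat{s}_{\mathrm{prior}}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}

\title{A Short Proof of Convergence for\\ Diffusion Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Wasserstein-2 convergence theorem of Chang, Duan, Jiao, Li, Yang and Yuan for diffusion posterior sampling. It covers the same sampler, under the same assumptions and hyperparameter conditions. The effect of an inexact score is measured along a stationary Langevin diffusion and then transferred to the actual initialization by the Cauchy--Schwarz inequality. The log-Sobolev theorem quoted in the original argument is replaced by a Poincar\'e inequality that we prove in a few lines. Apart from textbook facts about diffusions and Gaussian measures, the proof is self-contained. It also allows a less accurate prior score.
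\end{abstract}

\section{Introduction}\label{sec:intro}

In a Bayesian inverse problem, an unknown signal in $\R^d$ with prior density $\pi_0$ is observed through a noisy measurement $y$. If $\ell$ is the negative log-likelihood of $y$, the posterior density is
\[
q_0(z)\propto e^{-\ell(z)}\pi_0(z).
\]
This density may have several modes, and often the prior is known only through a learned approximation of its score $\nabla\log\pi_0$.

A diffusion sampler for $q_0$ needs the scores of Gaussian smoothings of $q_0$. These can be approximated heuristically \citep{Chung2023} or estimated by Monte Carlo \citep{Huang2024,Grenioux2024,He2024}. \citet{Chang2025} take the second route. Inner Langevin diffusions estimate the smoothed scores, an outer Langevin diffusion supplies a warm start, and a reverse diffusion carries it to the posterior. Their main result, Theorem~4.5, bounds the expected squared Wasserstein-2 error by a multiple of $\eps^{1/2}\log(1/\eps)$, where $\eps$ is an accuracy parameter. Its proof passes through twenty lemmas. The main difficulties are the following.
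\begin{itemize}
\item \emph{How can a score error that is small under the target be controlled along a diffusion that starts elsewhere?}
\item \emph{Why does the outer diffusion mix, when its target need not be log-concave?}
\end{itemize}
For the first, \citet{Chang2025} track the $\chi^2$-divergence of each diffusion over time and combine it with sixth moments of the score errors. For the second, they quote the log-Sobolev theorem of \citet{CCN2021}. Both questions have more elementary answers.

\subsection{Contributions}
We reprove the theorem in full as Theorem~\ref{thm:main}, with three simplifications.
\begin{enumerate}[label=(\roman*)]
\item We change measure at time zero only. The inner diffusion then needs no functional inequality and no $\chi^2$-decay. For the outer diffusion the mean squared score error suffices, so its sixth-moment estimates disappear.
\item We use the fact that a Gaussian mixture dominates a multiple of a single Gaussian. This gives a Poincar\'e inequality directly, and no log-Sobolev inequality is needed.
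\item We handle early stopping and truncation by one pointwise inequality, and the clipping radius by one integration by parts. This removes the tail and moment lemmas for the forward process, the Hessian bounds for its score, and the Brascamp--Lieb inequality.
\end{enumerate}
Appendix~\ref{app:related} records the origins of these ideas and the steps retained from the original proof.

\subsection{Notation and Organization}
The measurement $y$ is fixed and omitted from the notation. We identify densities with measures, and write $|\cdot|$ for the Euclidean norm, $\Psi\sharp\nu$ for a push-forward, and $\W_2$ for the Wasserstein-2 distance. We set $\tv{\nu-p}=\sup_D|\nu(D)-p(D)|$ and $\chi^2(\nu\|p)=\int(\mathrm{d}\nu/\mathrm{d}p-1)^2\dd p$. The Poincar\'e constant $\CP(p)$ is the least $c$ such that $\Var_pf\le c\int|\nabla f|^2\dd p$ for all smooth $f$ with bounded gradient. A \emph{diffusion with drift $b$} is a solution of $\mathrm{d}Y_u=b_u(Y_u)\dd u+\sqrt2\dd\BM_u$, where $\BM$ is a Brownian motion independent of $Y_0$. A Borel drift is \emph{regular} if it is locally Lipschitz and of linear growth in space, uniformly in time.

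Section~\ref{sec:prelim} lists the facts that we quote. Section~\ref{sec:method} describes the sampler, Section~\ref{sec:conv} states the error bounds, and Section~\ref{sec:disc} comments on them. The appendices contain related work and the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Posterior diffusion models}
For $t>0$ put
\[
\mu_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},\qquad
c_t=\frac{\mu_t}{\sigma_t^2}=\frac1{2\sinh t},\qquad
\rho_t=\frac{\mu_t^2}{\sigma_t^2}=\frac1{e^{2t}-1}.
\]
Both $c_t$ and $\rho_t$ decrease in $t$. Let $X_0\sim q_0$ and $\xi\sim N(0,I_d)$ be independent. Write $q_t$ for the density of $X_t=\mu_tX_0+\sigma_t\xi$, and $p_{t,x}$ for the density of $X_0$ given $X_t=x$. Thus
\begin{equation}\label{eq:mix}
p_{t,x}(z)\propto q_0(z)\,e^{c_t\langle x,z\rangle-\rho_t|z|^2/2},
\qquad \int p_{t,x}\,q_t(x)\dd x=q_0 .
\end{equation}
The score $s_t(x)=\nabla\log q_t(x)$ is smooth in $(t,x)$. Differentiating the Gaussian kernel gives Tweedie's formula
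\begin{equation}\label{eq:tweedie}
s_t(x)=-\frac{x}{\sigma_t^2}+c_t\int z\,p_{t,x}(z)\dd z .
\end{equation}

\subsection{Standard tools}
We quote four classical facts.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T:rev} \emph{Time reversal} \citep{Anderson1982,HP1986}. Suppose $q_0$ has a finite second moment and $(s_t)$ is regular on $[T_0,T]$, where $0<T_0<T$. The diffusion with drift $x+2s_{T-u}(x)$ and initial law $q_T$ has law $q_{T-u}$ at each time $u\le T-T_0$.
\item\label{T:gir} \emph{Girsanov's theorem with Pinsker's inequality.} If $Y$ and $\hat Y$ have regular drifts $b$ and $\hat b$ and the same initial law, then
\[
\tv{\Law(Y_\tau)-\Law(\hat Y_\tau)}^2\le\frac18\int_0^\tau\E|b_u(Y_u)-\hat b_u(Y_u)|^2\dd u .
\]
Indeed, for paths stopped on leaving a ball, Girsanov's theorem \citep[Section~3.5]{KS1991} bounds the relative entropy by a quarter of the integral. Apply Pinsker's inequality and let the ball grow, noting that neither process explodes.
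\item\label{T:lan} \emph{Langevin diffusions.} Let $p>0$ be a $C^2$ probability density with $\langle z,\nabla\log p(z)\rangle\le c(1+|z|^2)$ for some $c$. The diffusion with drift $\nabla\log p$ does not explode and leaves $p$ invariant \citep[Theorem~2.1]{RT1996}. If $p$ is smooth, its transition kernels satisfy $\Var_p(P_uf)\le e^{-2u/\CP(p)}\Var_pf$ for $f\in L^2(p)$ \citep[Theorem~4.2.5]{BGL2014}.
\item\label{T:gau} \emph{Gaussian Poincar\'e inequality.} For every $w\in\R^d$, $\CP(N(w,I_d))=1$ \citep[Proposition~4.1.1]{BGL2014}.
\end{enumerate}
We also use the Cauchy--Schwarz inequality in $L^2(p)$ in the two forms
\begin{align}
\Big(\int F\dd\nu\Big)^2&\le\{1+\chi^2(\nu\|p)\}\int F^2\dd p,\label{eq:cs1}\\
\Big(\int F\dd\nu-\int F\dd p\Big)^2&\le\chi^2(\nu\|p)\Var_pF.\label{eq:cs2}
\end{align}

\section{Posterior Score Estimation and Warm-Start}\label{sec:method}

The sampler and the assumptions are those of \citet{Chang2025}, and we keep their numbering of the assumptions.

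\subsection{Posterior score estimation}

\begin{assumption}[Semi-log-concavity]\label{A:slc}
$\log q_0$ is $C^2$, and $\nabla^2\log q_0\preceq\alpha I_d$ for some $\alpha>0$.
\end{assumption}

Put $\lambda_t=\rho_t-\alpha$, which is positive exactly when $t<\bar t:=\frac12\log(1+\alpha^{-1})$. The drift
\[
b_{t,x}(z):=\nabla\log p_{t,x}(z)=\nabla\log\pi_0(z)-\nabla\ell(z)+c_tx-\rho_tz
\]
satisfies
\begin{equation}\label{eq:mono}
\langle b_{t,x}(z)-b_{t,x}(z'),z-z'\rangle\le-\lambda_t|z-z'|^2 .
\end{equation}
Let $\sprior$ be the learned prior score, with error $g=\sprior-\nabla\log\pi_0$. The sampler runs $m$ independent diffusions with drift $b_{t,x}+g$ and initial law $\nu_{t,x}$ for a time $S>0$. From their endpoints $\hat Z_S^1,\dots,\hat Z_S^m$ it forms
\begin{equation}\label{eq:est}
\hat s_t(x)=-\frac{x}{\sigma_t^2}+\frac{c_t}{m}\sum_{i=1}^m\hat Z_S^i .
\end{equation}
Particle $i$ starts at $\Phi(t,x,\omega_i)\sim\nu_{t,x}$, where $\omega_i$ is uniform on $[0,1]$, and is driven by a Brownian motion $\BM^i$. The same \emph{seeds} $(\omega_i,\BM^i)_{i\le m}$ serve for all $(t,x)$.

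\subsection{Warm-start strategy}

\begin{assumption}[Sub-Gaussian prior]\label{A:sg}
$\log\pi_0$ is $C^2$, and $\int e^{|z|^2/V^2}\dd\pi_0\le\CSG$ for some $V,\CSG>0$.
\end{assumption}

\begin{assumption}\label{A:H}
$|\nabla\log q_0(0)|\le H$ for some $H>1$.
\end{assumption}

As in \citet{Chang2025}, the condition number $\kappa=\sup e^{-\ell}/\int e^{-\ell}\dd\pi_0\ge1$ is taken to be finite. Then
\begin{equation}\label{eq:K}
q_0\le\kappa\pi_0,\qquad 1\le\E e^{|X_0|^2/V^2}\le K:=\kappa\CSG .
\end{equation}
Fix a terminal time $T<\bar t$. Let $\Pi_a$ be the projection onto the centered ball of radius $a$, and define the clipped score
\[
\tilde s(x)=\Pi_{a_T(x)}\hat s_T(x),\qquad
a_t(x)=\frac{2(d+H^2+|x|^2)^{1/2}}{\sigma_t^4\lambda_t}.
\]
The warm start runs the diffusion with drift $\tilde s$ from an initial law $\nu$ for a time $U>0$. Its starting point and Brownian motion are independent of the seeds. We write $\hat\nu$ for the law of its endpoint given the seeds.

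The next two propositions show that clipping does no harm and that the exact dynamics mix. They are proved in Appendix~\ref{app:method}.

\begin{proposition}[Growth of the score]\label{prop:growth}
Under Assumptions~\ref{A:slc} and~\ref{A:H}, $|s_t(x)|\le a_t(x)$ for all $t\in(0,\bar t)$ and $x\in\R^d$. In particular, $(s_t)$ is regular on compact subintervals of $(0,\bar t)$.
\end{proposition}

\begin{proposition}[Poincar\'e inequality]\label{prop:PI}
Under Assumption~\ref{A:sg}, $\CP(q_T)\le\sigma_T^2K^2$ for every $T\ge\underline t:=\frac12\log(1+2V^2)$.
\end{proposition}

\subsection{Posterior sampling}
Fix $T_0\in(0,T)$. From the output of the warm start, and with a fresh Brownian motion, the sampler runs the diffusion with drift $x+2\hat s_{T-u}(x)$ until $u=T-T_0$. Let $\hat q$ be the law of the endpoint given the seeds. Finally, the sampler applies the map
\[
\Psi(x)=\mu_{T_0}^{-1}\,x\,\one\{|x|\le R\},
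\]
so that its output has conditional law $\Psi\sharp\hat q$.

\section{Convergence Guarantee}\label{sec:conv}

The remaining assumptions concern the prior score, its estimate, and the initialization.

\begin{assumption}[Prior score error]\label{A:err}
$\int|g|^2\dd\pi_0\le\eprior^2$ for some $\eprior\in(0,1)$.
\end{assumption}

\begin{assumption}[Polynomial growth]\label{A:poly}
For some $B>1$ and $r\ge1$, both $|\nabla\log\pi_0(z)|$ and $|\sprior(z)|$ are at most $B(1+|z|^r)$.
\end{assumption}

\begin{assumption}\label{A:lip}
The map $h=\sprior-\nabla\ell$ is $G$-Lipschitz for some $G>1$.
\end{assumption}

\begin{assumption}[Initialization]\label{A:init}
The map $\Phi$ is Borel. For each compact $I\subset(0,\infty)$, it is Lipschitz in $x$ uniformly over $(t,\omega)\in I\times[0,1]$, and $\sup_{t\in I}|\Phi(t,0,\omega)|<\infty$ for each $\omega$.
\end{assumption}

Assumption~\ref{A:init} is the standing assumption of \citet[Appendix~F]{Chang2025}, less an integrability condition that we do not need. Throughout this section and its proofs, Assumptions~\ref{A:slc}--\ref{A:init} hold and
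\begin{equation}\label{eq:standing}
2\alpha V^2<1,\qquad \underline t<T<\bar t,\qquad 0<T_0<\min\{T,1/2\}.
\end{equation}
The first inequality says that $\underline t<\bar t$.

The sampler is then well defined. The inner drift $h(z)+c_tx-\rho_tz$ is Lipschitz in $(x,z)$ uniformly over $t\in[T_0,T]$, and the noise is additive. Picard iteration therefore solves the inner equation for every value of the seeds, jointly measurably in the seeds and $(t,x)$. For fixed seeds, Gr\"onwall's inequality shows that the endpoints are Lipschitz in $x$ and bounded at $x=0$, uniformly in $t$. Hence $\hat s$ is regular and globally Lipschitz in $x$. So is $\tilde s$, because $a_T$ and $(a,v)\mapsto\Pi_av$ are Lipschitz. The same iteration now solves the two outer equations and shows that $\hat\nu$ and $\hat q$ depend measurably on the seeds.

We measure the score error by
\[
\calE_t^2=\E\int|\hat s_t-s_t|^2\dd q_t,\qquad \epost=\calE_T,
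\]
where the expectation is over the seeds. The initial discrepancies are $\zeta^2=\chi^2(\nu\|q_T)$ and
\[
\eta^2=\sup_{T_0<t\le T}\max\Big\{\int\chi^2(\nu_{t,x}\|p_{t,x})\,q_t(x)\dd x,\ \int\W_2^2(\nu_{t,x},p_{t,x})\,q_t(x)\dd x\Big\}.
\]
Both are taken to be finite and positive, as the hyperparameter conditions of \citet{Chang2025} require.

\subsection{Error decomposition}

\begin{proposition}\label{prop:dec}
\begin{enumerate}[label=(\roman*)]
\item If $L\ge0$ and $R^2\ge4\mu_{T_0}^2V^2L$, then
\[
\W_2^2(q_0,\Psi\sharp\hat q)\le2d\,\frac{\sigma_{T_0}^2}{\mu_{T_0}^2}+2V^2K(1+L)e^{-L}+\frac{8R^2}{\mu_{T_0}^2}\tv{q_{T_0}-\hat q}.
\]
\item The total variation error satisfies
\[
\E\tv{q_{T_0}-\hat q}\le
\underbrace{\Big(\frac12\int_{T_0}^T\calE_t^2\dd t\Big)^{1/2}}_{\text{score estimation}}
+\underbrace{\E\tv{q_T-\hat\nu}}_{\text{warm start}}.
\]
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:dec} for the proof. We bound the two terms of (ii) in turn.

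\subsection{Error of posterior score estimation}

\begin{proposition}\label{prop:score}
There is a constant $M$, depending only on $B$, $r$, $V$ and $\CSG$, such that for all $t\in(T_0,T]$,
\[
\calE_t^2\le3c_t^2\Big[\frac{V^2K}{m}+\eta^2e^{-2\lambda_TS}+\big\{MS^4e^{4GS}(1+\eta^2)\kappa\eprior\big\}^{1/2}\Big].
\]
\end{proposition}

The proof, in Appendix~\ref{app:score}, drives three diffusions with one Brownian motion.

\subsection{Error of warm-start}

\begin{proposition}\label{prop:warm}
For every $U>0$,
\[
\E\tv{q_T-\hat\nu}\le\frac\zeta2\exp\Big(-\frac{U}{\sigma_T^2K^2}\Big)+\Big\{\frac{(1+\zeta^2)U\epost^2}{8}\Big\}^{1/2}.
\]
\end{proposition}

The two terms come from \eqref{eq:cs2} and \eqref{eq:cs1}, respectively; see Appendix~\ref{app:warm}.

\subsection{Non-asymptotic convergence rate}
Put $\theta=2\rho_TV^2\in(0,1)$ and $\Lambda=6\sigma_T^2K^{4(1+\theta)/(1-\theta)}$. In our notation, the hyperparameter conditions of Corollary~4.3 and Proposition~4.4 of \citet{Chang2025} read
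\begin{gather}
S\ge\frac{1+\log(T\eta^2/\eps^2)}{2\lambda_T},\qquad
m\ge\frac{T\kappa}{\eps^2},\qquad
\eprior\le\frac{\eps^4e^{-4(G+\rho_{T_0})S}}{T^2\kappa S^3(S+\eta^2/\lambda_T)},\label{eq:inner}\\
U\ge\Lambda\log(\zeta^2/\eps),\qquad
\epost\le\frac{(\sigma_T^2\lambda_T)^3\eps^2}{\kappa U(\Lambda\zeta^2+U)}.\label{eq:outer}
\end{gather}
Their truncation radius is determined by a total variation tolerance $\delta$:
\begin{equation}\label{eq:R}
R^2=(4\mu_{T_0}^2V^2+16\sigma_{T_0}^2)\log\frac\kappa\delta,\qquad
\delta=A\beta,\qquad \beta:=\frac{\mu_{T_0}}{\sigma_{T_0}^2}\eps+\eps^{1/2}.
\end{equation}
They take $A$ to be a sufficiently large constant (see their Appendix~J). We allow any $A\ge1$.

\begin{theorem}[Convergence of posterior sampling]\label{thm:main}
Suppose that Assumptions~\ref{A:slc}--\ref{A:init} and \eqref{eq:standing}--\eqref{eq:R} hold, with $\eps\in(0,1)$ small enough that $\delta\le1/e$. Then
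\[
\E\W_2^2(q_0,\Psi\sharp\hat q)\le2d\,\frac{\sigma_{T_0}^2}{\mu_{T_0}^2}+C\beta\log\frac\kappa\beta ,
\]
where $C$ depends only on $A$, $B$, $r$, $V$ and $\CSG$. If $T_0=\sqrt\eps$, then
\[
\E\W_2^2(q_0,\Psi\sharp\hat q)\le C'\eps^{1/2}\log(1/\eps),
\]
where $C'$ depends in addition on $d$ and $\kappa$.
\end{theorem}

This contains Theorem~4.5 of \citet{Chang2025}, whose further hypothesis $K^2\ge e$ is not needed. The proof, in Appendix~\ref{app:main}, substitutes the hyperparameters into the three propositions above.

\section{Discussion}\label{sec:disc}

We kept \eqref{eq:inner} and \eqref{eq:outer} in their original form for ease of comparison, but the proof needs less. The bound on $\eprior$ enters only through
\begin{equation}\label{eq:weak}
S^4e^{4GS}(1+\eta^2)\kappa\eprior\le\eps^4/T^2 .
\end{equation}
For bounded $\eta$ and the smallest admissible $S$, this asks for an accuracy polynomial in $\eps$. By contrast, the factor $e^{-4\rho_{T_0}S}$ in \eqref{eq:inner} decays faster than any power of $\eps$ when $T_0=\sqrt\eps$. Likewise, $\Lambda$ may be replaced by $\sigma_T^2K^2$, which stays bounded as $T\downarrow\underline t$. Two limitations of the original result remain: it concerns continuous-time dynamics, and it requires $2\alpha V^2<1$.

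\appendix

\section*{Outline of Appendices}
Appendix~\ref{app:related} discusses earlier work. Appendix~\ref{app:method} proves the two propositions of Section~\ref{sec:method}. Appendices~\ref{app:dec}--\ref{app:warm} prove the three error bounds, and Appendix~\ref{app:main} deduces the theorem.

\section{Related Work}\label{app:related}

\paragraph{The original proof.}
The sampler, the theorem, and the division of the error into early stopping, score estimation and warm start are due to \citet{Chang2025}. We also retain their synchronous couplings, their use of the non-expansiveness of clipping, and their interpolation of the prior score error between $L^2$ and $L^6$. They credit the separation of Monte Carlo error from Langevin error to \citet{He2024}. Proposition~\ref{prop:growth} is the growth bound in their Lemma~F.2. They integrate by parts at $x=0$ and reach other points through Hessian bounds, whereas we integrate by parts at every $x$. \citet{Duan2026} analyze a related ODE sampler for Gaussian convolutions of compactly supported measures, again using the log-Sobolev bounds of \citet{CCN2021}.

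\paragraph{Diffusions with inexact scores.}
The Girsanov analysis of the reverse diffusion follows \citet{Chen2023}. \citet{LLT2022} showed that an $L^2$-accurate score suffices for Langevin sampling from a $\chi^2$-warm start. The closest precedent for Appendix~\ref{app:warm} is \citet{KLV2025}. They regard the distance between the exact and perturbed chains as a function of the starting point, and bound its moments under the stationary law. They pass from there to an empirical initialization by concentration; we pass to a warm one by \eqref{eq:cs1}.

\paragraph{Gaussian mixtures.}
The variance decomposition and the $\chi^2$ comparison of components in Appendix~\ref{app:PI} are those of \citet{BGMZ2018}, who treat compactly supported mixing measures. \citet{CCN2021} obtain both Poincar\'e and log-Sobolev inequalities in the sub-Gaussian case, starting from an interpolation argument. We avoid that argument by comparing every component with the Gaussian centered at the mean. The Jensen bound \eqref{eq:jensen} that permits this is known from work on smoothed Wasserstein distances; see, for example, \citet{NGK2021}.

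\section{Proofs of Propositions in Section~\ref{sec:method}}\label{app:method}

\subsection{Proof of Proposition~\ref{prop:growth}}
Fix $(t,x)$ and drop these subscripts. By \eqref{eq:mix}, $J=(\int|z|^2\dd p)^{1/2}$ is finite. The vector field $zp(z)$ points outward on every centered sphere. The divergence theorem and \eqref{eq:mono} therefore give
\[
0\le\int_{|z|\le n}\{d+\langle z,b(z)\rangle\}\dd p\le\int_{|z|\le n}\{d+|b(0)||z|-\lambda|z|^2\}\dd p .
\]
Letting $n\to\infty$ yields $\lambda J^2\le d+|b(0)|J$, and so $J\le|b(0)|/\lambda+\sqrt{d/\lambda}$. Moreover $|b(0)|\le H+c|x|$, and $|s(x)|\le|x|/\sigma^2+cJ$ by \eqref{eq:tweedie}. Since $\sigma^2\lambda\le\mu^2$ and $\mu^2+\sigma^2=1$,
\begin{align*}
\sigma^4\lambda|s(x)|
&\le(\sigma^2\lambda+\mu^2)|x|+\mu\sigma^2H+\mu\sigma\sqrt{\sigma^2\lambda d}\\
&\le2\mu|x|+\sigma H+\sigma\sqrt d
\le2(|x|^2+H^2+d)^{1/2}.
\end{align*}
The last step is Cauchy--Schwarz with $4\mu^2+2\sigma^2\le4$.\qed

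\subsection{Proof of Proposition~\ref{prop:PI}}\label{app:PI}
Let $W=\sqrt{\rho_T}X_0$, $\bar w=\E W$ and $v=\E|W-\bar w|^2$, and let $\gamma_w$ be the density of $N(w,I_d)$. Then $X_T/\sigma_T=W+\xi$ has density $q=\E\gamma_W$, and $\CP(q_T)=\sigma_T^2\CP(q)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
q(x)\ge(2\pi)^{-d/2}e^{-\E|x-W|^2/2}=e^{-v/2}\gamma_{\bar w}(x).
\end{equation}
Take a test function $f$, normalized so that $\int|\nabla f|^2\dd q=1$, and put $\varphi(w)=\int f\dd\gamma_w$. By \ref{T:gau} and \eqref{eq:jensen}, we have $\E\Var_{\gamma_W}f\le1$ and $\Var_{\gamma_{\bar w}}f\le e^{v/2}$. Since $\chi^2(\gamma_w\|\gamma_{\bar w})=e^{|w-\bar w|^2}-1$, the law of total variance and \eqref{eq:cs2} give
\[
\Var_qf\le\E\Var_{\gamma_W}f+\E\{\varphi(W)-\varphi(\bar w)\}^2
\le1+e^{v/2}\big(\E e^{|W-\bar w|^2}-1\big)\le e^{v/2}\,\E e^{|W-\bar w|^2}.
\]
Now $|W-\bar w|^2\le2|W|^2+2|\bar w|^2$ and $v/2+2|\bar w|^2\le2\E|W|^2$. By Jensen's inequality again,
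\[
\CP(q)\le e^{2\E|W|^2}\,\E e^{2|W|^2}\le\big(\E e^{2\rho_T|X_0|^2}\big)^2 .
\]
The condition $T\ge\underline t$ means $2\rho_T\le V^{-2}$, so the right side is at most $K^2$ by \eqref{eq:K}.\qed

\section{Proof of the Error Decomposition}\label{app:dec}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
(i) Drop the subscript $T_0$, and let $X=\mu X_0+\sigma\xi$. We claim that
\begin{equation}\label{eq:point}
|X_0-\Psi(X)|^2\le\frac{\sigma^2}{\mu^2}|\xi|^2+|X_0|^2\,\one\{\mu|X_0|>R/2\}.
\end{equation}
If $|X|\le R$, the left side equals the first term. If $|X|>R$, it equals $|X_0|^2$, and either $\mu|X_0|>R/2$ or $\mu|X_0|\le R/2<\sigma|\xi|$. This proves the claim.

On the event in \eqref{eq:point}, $u=|X_0|^2/V^2$ exceeds $L$, so $u\le(1+L)(1+u-L)\le(1+L)e^{u-L}$. By \eqref{eq:K},
\[
\E|X_0-\Psi(X)|^2\le d\sigma^2/\mu^2+V^2K(1+L)e^{-L}.
\]
With the seeds fixed, couple $\hat X\sim\hat q$ to $X$ so that they differ with probability $\tv{q_{T_0}-\hat q}$. Since $|\Psi|\le R/\mu$,
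\[
|X_0-\Psi(\hat X)|^2\le2|X_0-\Psi(X)|^2+8R^2\mu^{-2}\,\one\{\hat X\ne X\}.
\]
Taking expectations proves (i).

(ii) Fix the seeds, and let $q'$ be the law obtained in place of $\hat q$ when the reverse stage starts from $q_T$. Markov kernels contract total variation, so $\tv{q'-\hat q}\le\tv{q_T-\hat\nu}$. The exact and estimated reverse drifts are regular and differ by $2(s_t-\hat s_t)$. Hence \ref{T:rev} and \ref{T:gir} give
\[
\tv{q_{T_0}-q'}^2\le\frac12\int_{T_0}^T\!\int|\hat s_t-s_t|^2\dd q_t\dd t .
\]
Add the two distances and average over the seeds, using Jensen's inequality.
\end{proof}

\section{Proof of the Posterior Score Estimation Bound}\label{app:score}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Fix $(t,x)$. Drive three diffusions with one Brownian motion: $Z$ and $Z^*$ with drift $b_{t,x}$, and $\hat Z$ with drift $b_{t,x}+g$. Let $(Z_0,Z_0^*)$ be a $\W_2$-optimal coupling of $\nu_{t,x}$ and $p_{t,x}$, and let $\hat Z_0=Z_0$. By \eqref{eq:mono} and \ref{T:lan}, $Z$ and $Z^*$ do not explode, and $Z_u^*\sim p_{t,x}$ for all $u$.

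The particles in \eqref{eq:est} are distributed as independent copies of $\hat Z_S$. Average the identity
\[
\hat Z_S-\E Z_S^*=(Z_S^*-\E Z_S^*)+(Z_S-Z_S^*)+(\hat Z_S-Z_S)
\]
over $m$ independent copies of the triple. Using \eqref{eq:tweedie}, independence for the first term, and convexity for the other two, we obtain
\begin{equation}\label{eq:three}
\E|\hat s_t(x)-s_t(x)|^2\le3c_t^2\Big\{\frac{\E|Z_S^*|^2}{m}+\E|Z_S-Z_S^*|^2+\E|\hat Z_S-Z_S|^2\Big\}.
\end{equation}
We integrate each term in braces against $q_t(x)\dd x$.

\step{Step 1. The first two terms.}
By \eqref{eq:mix} and \eqref{eq:K}, the first integrates to $\E|X_0|^2/m\le V^2K/m$. The noise cancels in $Z-Z^*$, so \eqref{eq:mono} gives $|Z_S-Z_S^*|^2\le e^{-2\lambda_tS}|Z_0-Z_0^*|^2$. Since $\lambda_t\ge\lambda_T$, the second integrates to at most $\eta^2e^{-2\lambda_TS}$.

\step{Step 2. The third term.}
The difference $\Delta=\hat Z-Z$ satisfies $\Delta_0=0$ and $\dot\Delta=-\rho_t\Delta+h(\hat Z)-h(Z)+g(Z)$. Variation of constants and $\rho_t>0$ give $|\Delta_\tau|\le\int_0^\tau\{G|\Delta_u|+|g(Z_u)|\}\dd u$. By the Gr\"onwall and Cauchy--Schwarz inequalities,
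\[
|\Delta_S|^2\le Se^{2GS}\int_0^S|g(Z_u)|^2\dd u .
\]
Let $F_u(z)$ be the mean of $|g|^2$ at time $u$ along the exact diffusion started at $z$. Then $\E|g(Z_u)|^2=\int F_u\dd\nu_{t,x}$, while Jensen's inequality and stationarity give $\int F_u^2\dd p_{t,x}\le\int|g|^4\dd p_{t,x}$. By \eqref{eq:cs1},
\[
\E|\Delta_S|^2\le S^2e^{2GS}\{1+\chi^2(\nu_{t,x}\|p_{t,x})\}^{1/2}\Big(\int|g|^4\dd p_{t,x}\Big)^{1/2}.
\]
By Cauchy--Schwarz and \eqref{eq:mix}, this integrates to at most $S^2e^{2GS}\{(1+\eta^2)\int|g|^4\dd q_0\}^{1/2}$. Finally, \eqref{eq:K} and Assumptions~\ref{A:sg}, \ref{A:err} and~\ref{A:poly} give
\[
\int|g|^4\dd q_0\le\kappa\Big(\int|g|^2\dd\pi_0\Big)^{1/2}\Big(\int|g|^6\dd\pi_0\Big)^{1/2}\le\kappa\eprior M,
\]
where $M^2=(2B)^6\CSG\sup_{u\ge0}(1+u^r)^6e^{-u^2/V^2}$. Substituting the three bounds into \eqref{eq:three} proves the proposition.
\end{proof}

\section{Proof of the Warm-Start Error Bound}\label{app:warm}

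\begin{proof}[Proof of Proposition~\ref{prop:warm}]
Fix the seeds. Let $P$ and $\hat P$ be the time-$U$ kernels of the diffusions with drifts $s_T$ and $\tilde s$, so that $\hat\nu=\nu\hat P$. By Proposition~\ref{prop:growth}, \ref{T:lan} applies to $q_T$. In particular, $q_TP=q_T$.

\step{Step 1. Mixing.}
For every Borel set $D$, \eqref{eq:cs2}, \ref{T:lan} and Proposition~\ref{prop:PI} give
\[
|\nu P(D)-q_T(D)|^2\le\zeta^2\Var_{q_T}(P\one_D)\le\frac{\zeta^2}4\exp\Big(-\frac{2U}{\sigma_T^2K^2}\Big).
\]

\step{Step 2. Perturbation.}
Put $F(x)=\tv{P(x,\cdot)-\hat P(x,\cdot)}$. Apply \ref{T:gir} from each starting point $x$, and integrate against $q_T$. The exact diffusion is then stationary, so
\[
\int F^2\dd q_T\le\frac U8\int|\tilde s-s_T|^2\dd q_T\le\frac U8\int|\hat s_T-s_T|^2\dd q_T .
\]
The second inequality holds because $\Pi_{a_T(x)}$ is $1$-Lipschitz and, by Proposition~\ref{prop:growth}, fixes $s_T(x)$. By \eqref{eq:cs1},
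\[
\tv{\nu P-\nu\hat P}\le\int F\dd\nu\le\Big\{\frac{(1+\zeta^2)U}8\int|\hat s_T-s_T|^2\dd q_T\Big\}^{1/2}.
\]
Add the bound on $\tv{q_T-\nu P}$ from Step~1 and average over the seeds, using Jensen's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Below, $C$ denotes constants that depend only on $A$, $B$, $r$, $V$ and $\CSG$.

\step{Step 1. The score error.}
Since $\rho_{T_0}\ge\lambda_T$, we have $Se^{-4\rho_{T_0}S}\le\min\{S,1/\lambda_T\}$. Hence
\[
S(1+\eta^2)e^{-4\rho_{T_0}S}\le S+\eta^2/\lambda_T,
\]
and the last condition of \eqref{eq:inner} implies \eqref{eq:weak}. The other two conditions give $\eta^2e^{-2\lambda_TS}\le\eps^2/T$ and $K/m\le\CSG\eps^2/T$. By Proposition~\ref{prop:score},
\begin{equation}\label{eq:Et}
\calE_t^2\le Cc_t^2\eps^2/T\quad(T_0<t\le T),\qquad\text{and so}\qquad
\int_{T_0}^T\calE_t^2\dd t\le Cc_{T_0}^2\eps^2 .
\end{equation}

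\step{Step 2. The warm start.}
Since $\Lambda\ge\sigma_T^2K^2$, the first term in Proposition~\ref{prop:warm} is at most $\zeta e^{-U/(2\Lambda)}\le\sqrt\eps$. Next, $T$ exceeds $\underline t$, which depends only on $V$. Thus $1/\Lambda\le C$, and $\epost\le C$ by \eqref{eq:Et}. As $\sigma_T^2\lambda_T\le1\le\kappa$, condition \eqref{eq:outer} gives $U^2\epost\le\eps^2$ and $\Lambda\zeta^2U\epost\le\eps^2$. Therefore
\[
(1+\zeta^2)U\epost^2\le\eps\,\epost^{3/2}+\eps^2\epost/\Lambda\le C\eps,
\]
and $\E\tv{q_T-\hat\nu}\le C\sqrt\eps$.

\step{Step 3. Conclusion.}
Steps~1 and~2 and Proposition~\ref{prop:dec}(ii) give $\E\tv{q_{T_0}-\hat q}\le C\beta$. Apply Proposition~\ref{prop:dec}(i) with $L=\log(\kappa/\delta)$, for which $1\le L\le\log(\kappa/\beta)$ and $Ke^{-L}=\CSG A\beta$. Because $T_0<1/2$, we have $\sigma_{T_0}^2/\mu_{T_0}^2=e^{2T_0}-1\le4T_0\le2$, and so $R^2/\mu_{T_0}^2\le(4V^2+32)L$. It follows that
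\[
\E\W_2^2(q_0,\Psi\sharp\hat q)\le2d\,\frac{\sigma_{T_0}^2}{\mu_{T_0}^2}+C\beta L
\le2d\,\frac{\sigma_{T_0}^2}{\mu_{T_0}^2}+C\beta\log\frac\kappa\beta .
\]
If $T_0=\sqrt\eps$, then $c_{T_0}\le1/(2\sqrt\eps)$, so $\sqrt\eps\le\beta\le\frac32\sqrt\eps$. The bound is then at most $8d\sqrt\eps+C\sqrt\eps\log(\kappa/\sqrt\eps)$. Since $\sqrt\eps\le\delta\le1/e$, this is at most $C'\eps^{1/2}\log(1/\eps)$.\qed

\end{document}
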